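\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LPQ}{\ensuremath{\mathrm{LPQ}^{\supset,\mathsf{F}}}}
\newcommand{\False}{\mathsf{F}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\cneg}{{\sim}}
\newcommand{\tr}[1]{[\![#1]\!]}

\title{Treewidth and the Decidability of $\exists^*\forall^*$ Theories
in a Paraconsistent Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decidability of Theories in a Paraconsistent Logic}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper is about the question of which classical theories stay
decidable when their consequences are drawn in the paraconsistent
first-order logic \LPQ, the negations in the axioms being kept classical.
The question is answered for finite sets of $\exists^*\forall^*$ axioms
over constants and predicate symbols of arity at most two.
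Such a theory is decidable in \LPQ\ iff its finite models have bounded
treewidth.
Its decidability carries over from classical logic iff some complete
bipartite graph is not a subgraph of the Gaifman graph of any of its
finite models.
Recognizing the decidable theories of this kind is coNEXPTIME-complete.
If one ternary predicate symbol is admitted, then no algorithm recognizes
the decidable theories, and none recognizes those of bounded treewidth.

\smallskip\noindent
\textbf{Mathematics Subject Classification:}
Primary 03B53; Secondary 03B25, 03B50, 05C75
\end{abstract}

\section{Introduction}
\label{sect-intro}

A paraconsistent logic makes it possible to add contradictory information
to a theory without making every formula deducible.
A theory is decidable in a logic if an algorithm can tell which sentences
follow from it in that logic.
Someone who has a classically decidable theory and wants to tolerate
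contradictions needs to know whether the theory stays decidable.

The logic \LPQ\ extends Priest's LPQ~\cite{Pri79} with a falsity constant
and an implication connective.
Up to the choice of primitives, it is the logic studied
in~\cite{DOt85,BC04}.
In~\cite{Mid20}, Middelburg embedded \LPQ\ into classical logic and
observed that decidability carries over for each \emph{fragment} that is
closed under his translation.
The Bernays--Sch\"onfinkel--Ramsey fragment, which consists of the
$\exists^*\forall^*$ sentences, is one of these.

The present paper deals with the corresponding question for
\emph{theories}.
Here the axioms are fixed and the sentences to be decided are arbitrary.
Negation in the axioms is expressed by $A \supset \False$, so that the
theory keeps its classical theorems and says nothing about where
contradictions may occur.
For theories, decidability does not always carry over.
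The theories of equivalence relations and of linear orders are
classically decidable~\cite{Jan53,LL66}, but both are undecidable in
\LPQ.
The theory of a partial unary function, written as a binary relation, is
decidable in \LPQ.

The following is proved for finite sets $T$ of $\exists^*\forall^*$
axioms over constants and predicate symbols of arity at most two.
\begin{itemize}
\item
$T$ is decidable in \LPQ\ iff its finite models have bounded treewidth.
The same holds for consequence over finite structures
(Theorem~\ref{thm-class}).
\item
$T$ is decidable in \LPQ\ iff it is classically decidable and its finite
models do not contain arbitrarily large complete bipartite graphs
(Theorem~\ref{thm-transfer}).
\item
Whether $T$ is decidable in \LPQ\ can be computed from the axioms.
This problem is coNEXPTIME-complete (Theorem~\ref{thm-complexity}).
\end{itemize}
Arity two is the exact limit for an effective classification.
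With one ternary predicate symbol, the last problem is undecidable
(Theorem~\ref{thm-ternary}).
It is left open whether bounded treewidth still characterizes the
decidable theories in higher arities.

Two earlier results are closest to these.
Seese~\cite{See91} proved that a class of graphs has bounded treewidth if
its monadic second-order theory, with quantification over sets of edges,
is decidable.
His argument defines grid minors, which requires quantification over
paths of unbounded length.
That is not possible in \LPQ.
Instead, the finiteness of $T$ is used here to construct new models in
which the relevant paths have bounded length.
Lozin and Razgon~\cite{LR22} proved that a class of undirected graphs
defined by finitely many forbidden induced subgraphs has bounded
treewidth iff it excludes a complete graph, a complete bipartite graph, a
tripod (a forest with at most three leaves in each component), and the
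line graph of a tripod.
This criterion already fails for one directed relation: every forest
underlies a partial function, and partial functions have treewidth at
most two.
Theorem~\ref{thm-theta} supplies the obstruction that is needed for
arbitrary binary structures.

The paper is organized in the following way.
First, the basic notions are introduced and two easy cases are settled
(Section~\ref{sect-theories}).
Next, the obstruction to bounded treewidth is established
(Section~\ref{sect-theta}).
Then, the classification is proved and its complexity is determined
(Section~\ref{sect-class}).
After that, ternary predicate symbols are treated
(Section~\ref{sect-ternary}).
The paper ends with some open questions (Section~\ref{sect-concl}).

\section{Theories in \LPQ}
\label{sect-theories}

In this section, the structures of \LPQ\ are described as classical
structures with marks, and the theories under consideration are defined.
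A sufficient condition and a necessary condition for their decidability
are then given.

\subsection{Structures and marks}

All signatures are finite and consist of constant symbols and predicate
symbols.
A signature is \emph{binary} if its predicate symbols have arity at most
two.
Formulas are built with $=$, $\False$, $\neg$, $\wedge$, $\vee$,
$\supset$, $\forall$, and $\exists$.
We write $\cneg A$ for $A \supset \False$.

The truth values of \LPQ\ are $\vf < \vb < \vt$.
The constant $\False$ has value $\vf$.
Conjunction and $\forall$ are interpreted by minimum, and disjunction and
$\exists$ by maximum.
Negation exchanges $\vt$ and $\vf$ and fixes $\vb$.
The value of $A \supset B$ is $\vt$ if $A$ has value $\vf$, and it is the
value of $B$ otherwise.
Predicate symbols are interpreted by arbitrary three-valued functions.
An equation has value $\vt$ or $\vb$ if its sides denote the same
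element, and value $\vf$ otherwise.
A formula \emph{holds} if its value is not $\vf$.
Logical consequence is preservation of holding.

A \emph{fact} of a classical structure $M$ is an expression $P(\bar d)$
with $\bar d \in P^M$.
A structure of \LPQ\ amounts to a classical structure $M$ in which some
facts and some elements are \emph{marked}.
The facts are the $P(\bar d)$ that hold, the marked facts are those with
value $\vb$, and $d$ is marked if $d = d$ has value $\vb$.
Let $M^+$ be the classical expansion of a marked structure $M$ in which a
new symbol $\widetilde P$ denotes the set of tuples $\bar d$ with
$P(\bar d)$ marked, and a new symbol $\widetilde{=}$ denotes the set of
pairs $(d,d)$ with $d$ marked.
For atomic $A$, we write $\widetilde A$ for $A$ with its predicate symbol
or equality sign replaced by the corresponding new symbol.

The translation $\tr{A}$ of~\cite{Mid20} is obtained in two steps.
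First, $\neg$ is moved inward by the double negation law, the De Morgan
laws, and replacement of $\neg(B \supset C)$ by $B \wedge \neg C$.
Then each negated atomic formula $\neg B$ is replaced by
$\neg B \vee \widetilde B$.

\begin{proposition}
\label{prop-marks}
A formula $A$ holds in a marked structure $M$ iff $\tr{A}$ is true in
$M^+$.
Conversely, from each classical formula $B$ over the expanded signature
one can compute a formula of \LPQ\ that holds in a marked structure $M$
iff $B$ is true in $M^+$.
\end{proposition}
\begin{proof}
With respect to holding, $\False$, $\wedge$, $\vee$, $\supset$,
$\forall$, and $\exists$ behave classically, and the steps that move
$\neg$ inward are equivalences.
A negated atomic formula holds iff the atomic formula has value $\vf$ or
$\vb$.
This gives the first claim.
For the second, replace $\neg$ by $\cneg$ in $B$, and then replace each
$\widetilde A$ by $A \wedge \neg A$.
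\qed
\end{proof}

\subsection{Theories and their graphs}

A \emph{theory} is a finite set of sentences
$\exists \bar z\, \forall \bar x\, A$ in which $A$ is quantifier-free and
does not contain $\neg$.
By using $\cneg$, every finite set of classical $\exists^*\forall^*$
sentences can be written as a theory.
A \emph{model} of a theory $T$ is a classical model of $T$.
By Proposition~\ref{prop-marks}, the structures of \LPQ\ in which $T$
holds are its models with arbitrary marks.

A theory $T$ is \emph{decidable} in a logic if the set of all sentences
of its signature that follow from $T$ in that logic is decidable.
It is \emph{finitely decidable} if this is so when only finite structures
are considered.
By the deduction theorem, a decision procedure for $T$ in \LPQ\ also
decides what follows from $T$ together with any finite set of sentences,
contradictory or not.

The \emph{Gaifman graph} of a structure has the elements as vertices, two
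distinct elements being adjacent if they occur together in a fact.
Note that $M$ and $M^+$ have the same Gaifman graph.
A \emph{tree decomposition} of a graph assigns a set of vertices, called
a bag, to each node of a tree.
Every edge must lie in some bag, and the nodes whose bags contain a given
vertex must form a non-empty subtree.
The \emph{treewidth} of a graph is the least $w$ such that it has a tree
decomposition with bags of size at most $w+1$.

A theory has \emph{bounded treewidth} if the Gaifman graphs of its finite
models do.
It is \emph{sparse} if, for some $t$, none of these graphs contains the
complete bipartite graph $K_{t,t}$ as a subgraph.
A theory of bounded treewidth is sparse.

The axioms of a theory $T$ can be merged into one axiom
$\exists \bar z\, \forall \bar x\, A(\bar z,\bar x)$.
Let $T'$ be $\{\forall \bar x\, A(\bar c,\bar x)\}$, where $\bar c$ are
new constants.
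Then $T$ and $T'$ have the same consequences in the old signature, and
$B(\bar c)$ follows from $T'$ iff
$\forall \bar z\,((\forall \bar x\, A(\bar z,\bar x)) \supset B(\bar z))$
follows from $T$.
This holds in both logics, and also over finite structures.
The models of $T$ and $T'$ have the same Gaifman graphs.
Therefore, it is assumed in proofs that $T$ consists of one universal
sentence, with $q \geq 2$ variables.
In particular, substructures of models are models.

\subsection{Two easy cases}

\begin{proposition}
\label{prop-bounded}
A theory of bounded treewidth, over predicate symbols of any arities, is
decidable and finitely decidable in \LPQ\ and in classical logic.
\end{proposition}
\begin{proof}
Let $w$ bound the treewidth of the finite models of $T$.
A graph has treewidth at most $w$ if all its finite subgraphs do (a
theorem of Thomas, see~\cite{Tho89}).
So all models of $T$ have treewidth at most $w$.
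Let $S$ say that each $\widetilde P$ is included in $P$ and that
$\widetilde{=}$ is included in the identity relation.
By Proposition~\ref{prop-marks}, $A$ does not follow from $T$ iff
$T \cup \{S, \neg\tr{A}\}$ has a classical model.
All models of this set have treewidth at most $w$.
It is decidable whether a first-order sentence has a countable model of
treewidth at most $w$~\cite{Cou89}, and whether it has a finite
one~\cite{Cou90}.
With the L\"owenheim--Skolem theorem, this proves the claims for \LPQ.
Those for classical logic are the case where $A$ does not contain $\neg$.
\qed
\end{proof}

For undecidability, a standard form of Trakhtenbrot's theorem is used:
\emph{no decidable set of sentences in the language of graphs contains
all sentences that are true in some finite cubic graph and no
unsatisfiable sentence}.
Indeed, from a Turing machine one can compute a sentence that is true in
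its computation table, a finite labelled grid, if the machine accepts,
and that is unsatisfiable if it rejects (cf.~\cite{BGG97}).
Replacing the cells and edges of the grid by finite gadgets that show
their labels and directions gives a cubic graph in which the table is
interpreted.

An \emph{interpretation} consists here of three classical formulas, which
define a set, an equivalence relation on it, and an edge relation on the
quotient.

\begin{lemma}
\label{lem-interpret}
Suppose that one interpretation yields each finite cubic graph in $M^+$
for some finite marked model $M$ of $T$.
Then $T$ is neither decidable nor finitely decidable in \LPQ.
If the interpretation does not refer to marks, the same holds in
classical logic.
\end{lemma}
\begin{proof}
For a sentence $B$ about graphs, let $B'$ say that the three formulas
define a structure and that $B$ is true in it.
By Proposition~\ref{prop-marks}, $B'$ can be written in \LPQ.
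If $B$ is true in a finite cubic graph, then $\cneg B'$ fails in a finite
marked model of $T$.
If $B$ is unsatisfiable, then $\cneg B'$ holds in all structures.
Now apply the above form of Trakhtenbrot's theorem.
\qed
\end{proof}

\begin{proposition}
\label{prop-dense}
A theory over a binary signature that is not sparse is neither decidable
nor finitely decidable in \LPQ.
\end{proposition}
\begin{proof}
Let $\Delta$ be a finite cubic graph.
Subdividing each edge of $\Delta$ once gives a bipartite graph, which is
a subgraph of the Gaifman graph of some finite model.
Mark one fact for each edge of this subgraph.
The graph formed by the marked facts is definable.
Its vertices of degree three form a copy of $\Delta$ if two of them are
joined whenever they have a common neighbour.
Lemma~\ref{lem-interpret} applies.
\qed
\end{proof}

\section{Sparse Theories of Unbounded Treewidth}
\label{sect-theta}

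In this section, it is shown that a sparse theory of unbounded treewidth
over a binary signature has a model of a special shape, called a theta,
whose parts can be copied freely.
First, the notion of free copying is made precise.
Next, two ways of finding a theta are given.
Then, it is shown that one of them always applies.

Throughout this section and the next, the signature is binary.
An element is \emph{named} if it is the value of a constant.
The other elements of a structure $M$ are its \emph{vertices}, and $G(M)$
is the restriction of the Gaifman graph to them.
Leaving out the named elements affects neither sparseness nor boundedness
of treewidth.
For a set $X$ of vertices, $M[X]$ is the substructure consisting of $X$
and the named elements.
Because the signature is binary, $G(M[X])$ is the subgraph of $G(M)$
induced by $X$.
Two sets of vertices \emph{touch} if they intersect or are joined by an
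edge.

\subsection{Repeatable structures}

Let $qM$ consist of $q$ copies of $M$ that share their named elements,
with no facts between vertices of different copies.
Then $M$ is \emph{repeatable} if $qM$ is a model of $T$.
A repeatable structure is a model, and its substructures are repeatable.

\begin{lemma}
\label{lem-local}
Let $M$ be repeatable and let $N$ have at least one vertex.
Suppose that $N[X]$ embeds in $M$ for every connected set $X$ of at most
$q$ vertices.
Then $N$ is repeatable.
\end{lemma}
\begin{proof}
A set $Y$ of at most $q$ vertices of $qN$ has at most $q$ components, and
each of them lies in one copy of $N$.
Embedding them in different copies of $M$ gives an embedding of $(qN)[Y]$
in $qM$.
So the axiom is true of every $q$-tuple in $qN$.
\qed
\end{proof}

In the rest of this section, $T$ is sparse, and $t$ is such that the
graphs of its finite models do not contain $K_{t,t}$.

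\begin{lemma}
\label{lem-random}
For all $s$ and all $\varepsilon > 0$, there is an $n$ such that the
following holds in each finite graph without $K_{t,t}$.
Let two families be given, each consisting of at least $n$ pairwise
disjoint non-empty sets of at most $s$ vertices.
Then two members, one from each family, chosen independently and
uniformly, touch with probability less than $\varepsilon$.
\end{lemma}
\begin{proof}
By first choosing subfamilies at random, we may assume that both families
have exactly $n$ members.
List each member as an $s$-tuple, with repetitions if necessary.
Fix a coordinate for each family.
The pairs of members that are adjacent in these coordinates form a
bipartite graph without $K_{t,t}$.
By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST54}, there are
$O(n^{2-1/t})$ such pairs.
At most $n$ pairs are equal in these coordinates.
So the probability is $O(s^2 n^{-1/t})$.
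\qed
\end{proof}

Consequently, from a bounded number of sufficiently large families of
this kind, which need not be different, one can choose one member each so
that no two chosen members touch.

\begin{lemma}
\label{lem-repeat}
There is a number $c$ such that each finite model of $T$ with more than
$c$ vertices can be made repeatable by deleting at most $c$ vertices.
\end{lemma}
\begin{proof}
Let $n$ be large enough for the choice just described, for $q$ families
of sets of size at most $q$.
Let $M$ be a finite model.
For each isomorphism type of structures $M[X]$ with $1 \leq |X| \leq q$,
take a maximal family of disjoint sets $X$ of that type.
If the family has fewer than $n$ members, delete all their vertices.
The number of deleted vertices is bounded in terms of $T$.
Let $M'$ be what remains.
By maximality, each type that occurs in $M'$ has $n$ disjoint occurrences
in $M$.

Let $Y$ be a set of at most $q$ vertices of $qM'$, and divide it
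according to the copies of $M'$.
Choose occurrences in $M$ of the types of these parts, no two of which
touch.
Together they give an embedding of $(qM')[Y]$ in $M$.
Hence $qM'$ is a model.
\qed
\end{proof}

\subsection{Thetas}

A \emph{theta} is a finite structure whose vertices are partitioned into
non-empty sets $U$, $V$, $P_1$, $P_2$, $P_3$ such that:
\begin{itemize}
\item
$U$ and $V$ are connected;
\item
each $P_i$ is an induced path with at least $q$ vertices;
\item
the first vertex of each $P_i$ has one or more neighbours in $U$, and the
last vertex has one or more neighbours in $V$;
\item
there are no other edges between different parts.
\end{itemize}

The next lemma finds a theta in the presence of many highly connected
vertices.
The use of such vertices follows~\cite{Wei19,LR22}, and the passage to an
induced subdivision is of the kind found in~\cite{Dvo18,LR22}.
The theta obtained need not be a substructure of the given structure.

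\begin{lemma}
\label{lem-block}
There are numbers $h$ and $k$, depending only on $t$ and $q$, with the
following property.
Suppose that a finite repeatable structure $M$ has $h$ vertices no two of
which can be separated in $G(M)$ by deleting fewer than $k$ other
vertices.
Then there is a repeatable theta.
\end{lemma}
\begin{proof}
Call a path \emph{long} if it has at least $q$ interior vertices.
Suppose first that two vertices $u$ and $v$ are joined by $k_0$
internally disjoint long induced paths.
For each of them, form the set of its first $q$ and last $q$ interior
vertices.
If $k_0$ is large enough, Lemma~\ref{lem-random} gives three paths for
which these sets do not touch one another.
Restrict $M$ to these paths, and delete all facts between interior
vertices of different paths.
The result $B$ is a theta with $U = \{u\}$ and $V = \{v\}$.
Let $X$ be a connected set of at most $q$ vertices of $B$.
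If $X$ avoids $u$ and $v$, it lies in one path.
Otherwise it lies in the union of $\{u,v\}$ and the three chosen sets.
In both cases $B[X] = M[X]$.
By Lemma~\ref{lem-local}, $B$ is repeatable.

Now suppose that no two vertices are joined in this way.
Let $n$ be large, as specified below, and put $k = k_0 + n + qn^2$.
As $G(M)$ has no clique of size $2t$, Ramsey's theorem gives an $h$ such
that the $h$ vertices include a set $X$ of $n$ pairwise non-adjacent
vertices.
By Menger's theorem, any two members of $X$ are joined by $k$ internally
disjoint paths, which may be taken induced.
More than $n + qn^2$ of them are not long.
So we can choose greedily, for all distinct $x,y \in X$, an induced path
$Q_{xy} = Q_{yx}$ between $x$ and $y$ that is not long, in such a way
that the interiors avoid $X$ and each other.

Put $m = 3q+2$, and choose $x_1,\ldots,x_m \in X$ independently and
uniformly.
Consider the following bad events:
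\begin{itemize}
\item
$x_i = x_j$, where $i \neq j$;
\item
$\{x_i\}$ touches the interior of $Q_{x_jx_l}$, where
$i \notin \{j,l\}$;
\item
the interiors of the paths for two different pairs of indices touch.
\end{itemize}
In an event of the last two kinds, each of the two sets depends on an
index on which the other does not.
Fix the choices at all other indices.
The two sets are then chosen independently from families of at least
$n-1$ pairwise disjoint sets of size at most $q$.
By Lemma~\ref{lem-random}, the probability of each bad event tends to
zero as $n$ grows.
Take $n$ so large that some choice avoids all of them.
For this choice, the $x_i$ and their paths form an induced subdivision of
$K_m$.
Keep $x_1$, $x_2$, and three disjoint routes between them, each through
$q$ further vertices $x_i$.
This substructure of $M$ is a repeatable theta.
\qed
\end{proof}

The second way of finding a theta uses distance layers, as in the study
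of metric $K_{2,3}$-minors in~\cite{CDNRV12}.
Let $G'$ be a finite connected graph with a chosen root.
The \emph{level} of a vertex is its distance from the root.
An \emph{$n$-sector} is a component $C$ of the subgraph induced by the
vertices of level at least $n$.
Its \emph{base} $\partial C$ consists of its vertices of level $n$.
All neighbours of $C \setminus \partial C$ in $G'$ belong to $C$, and
each vertex of level $n+1$ in $C$ has a neighbour in $\partial C$.

\begin{lemma}
\label{lem-sector}
Let $M$ be finite and repeatable, and let $G'$ be a rooted connected
induced subgraph of $G(M)$.
If there is no repeatable theta, then the base of each sector is covered
by two balls of $G'$ of radius $2q+1$.
\end{lemma}
\begin{proof}
Otherwise, the base of some $n$-sector $C$ contains vertices
$x_1,x_2,x_3$ at pairwise distances greater than $2q+1$.
Then $n \geq q+1$.
Let $U$ be the set of vertices of level at most $n-q-1$, and let $V = C$.
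Let $P_i$ consist of the vertices of levels $n-q,\ldots,n-1$ on a
shortest path from the root to $x_i$.
Since $P_i$ lies within distance $q$ of $x_i$, no two of the $P_i$ touch.
So these five sets induce a theta in $M$, and this theta is repeatable.
\qed
\end{proof}

\subsection{Existence of a repeatable theta}

The following consequence of the haven theorem of Seymour and
Thomas~\cite{ST93} is used.
If a finite graph $G$ has treewidth at least $w$, then there is a
function $\beta$ that assigns to each set $Z$ of at most $w$ vertices a
component $\beta(Z)$ of $G - Z$, such that $Z \subseteq Z'$ implies
$\beta(Z') \subseteq \beta(Z)$.

\begin{theorem}
\label{thm-theta}
A sparse theory of unbounded treewidth over a binary signature has a
repeatable theta.
\end{theorem}
\begin{proof}
Suppose that there is none.
Take $h$ and $k$ from Lemma~\ref{lem-block}, and put $s = h + 2k^{2q+2}$.
Deleting a vertex lowers the treewidth by at most one.
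So, by Lemma~\ref{lem-repeat}, there is a finite repeatable $M$ such that
$G = G(M)$ has treewidth at least $2s$.
Take $\beta$ as above, for $w = 2s$.

Call a vertex $v$ \emph{light} if there is a set $Y_v$ of fewer than $k$
vertices with $v \notin Y_v \cup \beta(Y_v)$.
Let $D$ be the set of the other vertices.
If $|Z| < k$, then $D \setminus Z \subseteq \beta(Z)$, so $Z$ separates
no two members of $D \setminus Z$.
By Lemma~\ref{lem-block}, $|D| < h$.
Let $G'$ be the subgraph induced by $\beta(D)$, with an arbitrary root.

\emph{Claim.}
For each vertex $v$ of $G'$ and each $r \leq 2q+2$, there is a set
$Z_r \supseteq D$ with $|Z_r \setminus D| \leq k^r$ such that
$\beta(Z_r)$ avoids the ball of radius $r$ around $v$ in $G'$.

Put $Z_0 = D \cup \{v\}$, and obtain $Z_{r+1}$ from $Z_r$ by adding $Y_z$
for all $z \in Z_r \setminus D$.
The bound on the size is clear.
Suppose that the claim holds for $r$, and that some
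$y \in \beta(Z_{r+1})$ is within distance $r+1$ of $v$.
Since $y \in \beta(Z_r)$, this distance is exactly $r+1$, and $y$ has a
neighbour $u$ in $G'$ at distance $r$.
The vertex $u$ is adjacent to the component $\beta(Z_r)$ without
belonging to it, so $u \in Z_r \setminus D$.
Hence $y \in \beta(Y_u)$.
As $u \notin Y_u$, it follows that $u \in \beta(Y_u)$, contrary to the
choice of $Y_u$.
This proves the claim.

By Lemma~\ref{lem-sector}, the base of a sector $C$ and its neighbours in
$G'$ are covered by two balls of radius $2q+2$.
By the claim, there is a set $Z_C \supseteq D$ of at most $s$ vertices
such that $\beta(Z_C)$ avoids $\partial C$ and these neighbours.
Call $C$ \emph{good} if $\beta(Z_C) \subseteq C$.
The only $0$-sector, $G'$ itself, is good.

Let $C$ be a good $n$-sector.
Then $\beta(Z_C)$ is connected and all its vertices have level at least
$n+2$.
So it is included in $C' \setminus \partial C'$ for some $(n+1)$-sector
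$C'$.
The set $\beta(Z_{C'})$ intersects $\beta(Z_C)$, because both include
$\beta(Z_C \cup Z_{C'})$.
It is also a connected subset of $G'$ that avoids $\partial C'$.
Therefore it is included in $C'$, and $C'$ is good.
Thus there are good $n$-sectors for all $n$, which is impossible in a
finite graph.
\qed
\end{proof}

\section{Classification for Binary Signatures}
\label{sect-class}

In this section, a repeatable theta is first used to interpret all finite
cubic graphs.
The classification is then derived, and the complexity of applying it is
determined.

\subsection{Thetas and cubic graphs}

\begin{lemma}
\label{lem-cubic}
Suppose that $T$ has a repeatable theta.
Then $T$ is neither decidable nor finitely decidable, in \LPQ\ as well as
in classical logic, and it has unbounded treewidth.
\end{lemma}
\begin{proof}
Let $B$ be a repeatable theta with $b$ vertices, and let $\Delta$ be a
finite cubic graph.
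Let $\Gamma$ result from $\Delta$ by replacing each edge by a path with
$2b$ edges.
Then $\Gamma$ is bipartite, with all vertices of $\Delta$ on the first
side.
By K\H{o}nig's theorem, its edges can be coloured with $1,2,3$ so that
edges with a common end have different colours.

Build a structure $N$ with the named elements of $B$ as follows.
Take a copy of $U$ for each vertex on the first side of $\Gamma$, a copy
of $V$ for each vertex on the second side, and a copy of $P_i$ for each
edge of colour $i$.
Relate each copy to the named elements as in $B$.
Relate the copy for an edge to the copies for its two ends as in $B$.
Add no other facts.
Because the $P_i$ have at least $q$ vertices, a connected set of at most
$q$ vertices lies within the copies for one vertex of $\Gamma$ and its
incident edges.
These edges have different colours, so the set embeds in $B$.
By Lemma~\ref{lem-local}, $N$ is a model of $T$.

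For each vertex of degree two of $\Gamma$, keep of its copy only the
interior of a shortest path through it between the two adjoining copies
of paths $P_i$.
The resulting substructure $N'$ is again a model.
In $G(N')$, each edge of $\Delta$ has become an induced path with between
$4b$ and $2b^2$ vertices, whose interior vertices have degree two.
For a vertex of $\Delta$, let its \emph{cluster} consist of its copy of
$U$ and the three path ends attached to it.
A cluster is connected and has at most $b$ vertices.

Call a vertex of $G(N')$ \emph{high} if it has degree at least three.
All high vertices lie in clusters.
Each cluster contains one, because the cluster and the next vertex on
each of its three paths form a connected graph with at least three
leaves.
Two high vertices lie in the same cluster iff their distance is less than
$b$.
Moreover, two different clusters come from adjacent vertices of $\Delta$
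iff a high vertex of one is joined to a high vertex of the other by a
path of length at most $4b^2$ whose interior vertices have degree two.
For the if part, note that such a path cannot meet a third cluster: that
cluster is connected, so it would lie entirely in the interior of the
path and have no high vertex.

These conditions are first-order, do not depend on $\Delta$, and do not
refer to marks.
So Lemma~\ref{lem-interpret} applies.
Unbounded treewidth follows from Proposition~\ref{prop-bounded}.
\qed
\end{proof}

\subsection{The decidable theories}

\begin{theorem}
\label{thm-class}
Let $T$ be a finite set of $\neg$-free $\exists^*\forall^*$ sentences
over a binary signature.
The following are equivalent:
\begin{enumerate}
\item[(a)] $T$ is decidable in \LPQ;
\item[(b)] $T$ is finitely decidable in \LPQ;
\item[(c)] $T$ has bounded treewidth.
\end{enumerate}
\end{theorem}
\begin{proof}
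By Proposition~\ref{prop-bounded}, (c) implies (a) and (b).
Suppose that (c) fails.
If $T$ is not sparse, then (a) and (b) fail by
Proposition~\ref{prop-dense}.
If $T$ is sparse, they fail by Theorem~\ref{thm-theta} and
Lemma~\ref{lem-cubic}.
\qed
\end{proof}

Marks were needed only for theories that are not sparse.
This determines exactly when decidability carries over from classical
logic.

\begin{theorem}
\label{thm-transfer}
Let $T$ be a finite set of $\neg$-free $\exists^*\forall^*$ sentences
over a binary signature.
Then $T$ is decidable in \LPQ\ iff $T$ is sparse and decidable in
classical logic.
In particular, a sparse $T$ is decidable in classical logic iff it has
bounded treewidth.
The same holds for finite decidability.
\end{theorem}
\begin{proof}
If $T$ is decidable in \LPQ, then it has bounded treewidth.
So it is sparse, and it is classically decidable by
Proposition~\ref{prop-bounded}.
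If $T$ is sparse and classically decidable, then it has no repeatable
theta by Lemma~\ref{lem-cubic}.
So it has bounded treewidth by Theorem~\ref{thm-theta}, and it is
decidable in \LPQ.
The argument for finite decidability is identical.
\qed
\end{proof}

In the sparse case, the axioms may also contain $\neg$, and so they may
be contradictory themselves.
For such axioms, sparseness and treewidth refer to the finite marked
structures in which they hold.

\begin{corollary}
A sparse finite set $T$ of arbitrary $\exists^*\forall^*$ sentences of
\LPQ\ over a binary signature is decidable in \LPQ\ iff it has bounded
treewidth.
\end{corollary}
\begin{proof}
Let $S$ be as in the proof of Proposition~\ref{prop-bounded}.
Then $S$ and the translations of the axioms form a finite set of
classical $\exists^*\forall^*$ sentences over a binary signature.
Its models are the structures $M^+$ such that $T$ holds in $M$.
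By Proposition~\ref{prop-marks}, it is classically decidable iff $T$ is
decidable in \LPQ.
Now apply Theorem~\ref{thm-transfer}.
\qed
\end{proof}

\subsection{Recognizing the decidable theories}

\begin{theorem}
\label{thm-complexity}
The following problem is coNEXPTIME-complete: given a binary signature
and a finite set $T$ of $\neg$-free $\exists^*\forall^*$ sentences over
it, determine whether $T$ is decidable in \LPQ\ or, equivalently, has
bounded treewidth.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm-theta} and Lemma~\ref{lem-cubic}, $T$ has unbounded
treewidth iff it is not sparse or has a repeatable theta.
For the upper bound, it is shown that both alternatives have witnesses
of at most exponential size.

$T$ is not sparse iff it has a model with vertices
$a_1,\ldots,a_q,b_1,\ldots,b_q$ such that $a_1$ is adjacent to $b_1$ and
the isomorphism type over the named elements is constant on each of the
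following three sets of ordered pairs: all $(a_i,b_j)$, all $(a_i,a_j)$
with $i<j$, and all $(b_i,b_j)$ with $i<j$.
The only if part follows from Ramsey's theorem and its bipartite version.
For the if part, continue both sequences in the same pattern.
Any $q$ vertices of the larger structure embed in the given one, so the
larger structure is a model.

Next, let $B$ be a repeatable theta of minimum size.
Choose a neighbour $u_i \in U$ of the first vertex of each $P_i$.
By minimality, $U$ is the union of a shortest path $Q$ in $U$ from $u_1$
to $u_2$ and a shortest path $Q'$ in $U$ from $u_3$ to $Q$.
Let $X$ consist of $u_1,u_2,u_3$, the last two vertices of $Q'$ (as far
as they exist), the corresponding vertices of $V$, and the ends of the
$P_i$.
Then $|X| \leq 16$, and $G(B) - X$ has at most nine components, all of
them paths.

Suppose that one of these paths has disjoint intervals $I$ and $J$ of
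$q+1$ vertices, with $I$ before $J$, such that the order-preserving
bijection between them is an isomorphism over $X$ and the named elements.
Identify $I$ with $J$ and omit the vertices between them.
The result $B'$ is a smaller theta.
Any set of at most $q$ vertices of $B'$ misses a vertex $p$ of the merged
interval.
Sending the part of that interval before $p$ to $I$, and the part after
$p$ to $J$, embeds the set in $B$.
So $B'$ is repeatable by Lemma~\ref{lem-local}, contrary to minimality.
The number of isomorphism types of such intervals is at most exponential
in a polynomial of the input size.
Hence so is the size of $B$.
Both kinds of witnesses can be guessed and checked in exponential time.

For the lower bound, the following NEXPTIME-complete problem is used
(see~\cite[Section~6.1]{BGG97}): given a finite set of tiles with
horizontal and vertical matching relations and a word of $n$ tiles,
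determine whether the $2^n \times 2^n$ torus has a tiling whose first row
begins with that word.
Take unary predicate symbols that distinguish \emph{junctions} from
\emph{cells} and give each cell a tile and a $2n$-bit address on the
torus.
Take one binary predicate symbol $E$.
Universal axioms of polynomial size can say that:
\begin{itemize}
\item
each cell has exactly one tile, cells with equal addresses have equal
tiles, cells with neighbouring addresses have matching tiles, and the
tiles at the first $n$ addresses agree with the given word;
\item
each cell has at most one $E$-predecessor and at most one $E$-successor;
\item
each $E$-edge leads from a junction to a cell with address $0$, from a
cell with address $j < 2^{2n}-1$ to one with address $j+1$, or from a
cell with address $2^{2n}-1$ to a junction.
\end{itemize}
If there is a tiling, then any number of junctions can be joined pairwise
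by paths of cells, so the treewidth is unbounded.
If there is none, then no path of cells runs through all addresses.
In that case the Gaifman graph of every model is a forest.
\qed
\end{proof}

\section{Ternary Predicate Symbols}
\label{sect-ternary}

With a ternary predicate symbol, an edge between two elements can depend
on the presence of a third.
In this section, this is used to make the existence of long paths of a
certain kind depend on a tiling problem.

The \emph{infinite triangle} is the complete binary tree in which
consecutive nodes of each level are joined as well.
Its levels $0,\ldots,d$ form the \emph{triangle of depth $d$}.
A \emph{tile set} is now a finite set with three matching relations: for
right-hand neighbours, for left children, and for right children.
By compactness, a tile set tiles the infinite triangle iff it tiles all
finite triangles, and iff it tiles the hyperbolic plane in the binary
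pattern.
Kari~\cite{Kar07} proved that this property is undecidable (see
also~\cite{Mar08}).

\begin{theorem}
\label{thm-ternary}
Consider finite sets $T$ of $\neg$-free universal sentences over
signatures that consist of unary predicate symbols, two binary ones, and
one ternary one.
It is undecidable whether such a $T$ is decidable in \LPQ, and it is
undecidable whether it has bounded treewidth.
\end{theorem}
\begin{proof}
For a tile set $\tau$, let $T_\tau$ have binary symbols $L$ and $R$, a
ternary symbol $H$, and universal axioms that say the following.
\begin{enumerate}
\item[(1)]
$L$ and $R$ are the graphs of partial functions $\ell$ and $r$.
Each element is either \emph{left} or \emph{right} and carries exactly
one tile.
The \emph{parent} of a left element $x$ is $r(x)$, and that of a right
element $x$ is $\ell(x)$, if defined.
\item[(2)]
If a left element $x$ has parent $p$, then $L(x,z)$ iff $L(p,z)$.
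If a right element $x$ has parent $p$, then $R(x,z)$ iff $R(p,z)$.
\item[(3)]
If $H(x,z,y)$, then $r(x) = z = \ell(y)$, and one of $x$ and $y$ is left
and the other right.
We then write $x \to y$.
The relation $\to$ is a partial injection.
\item[(4)]
If $H(x,z,y)$, $x$ is right, and $x$ and $y$ have parents $p$ and $p'$,
then $H(p,z,p')$.
\item[(5)]
The tiles match along $\to$ and between each element and its parent.
\end{enumerate}
It is shown below that $T_\tau$ is undecidable in \LPQ\ if $\tau$ tiles
the infinite triangle, and that it has bounded treewidth otherwise.
By Proposition~\ref{prop-bounded} and Kari's theorem, this proves both
claims.

\smallskip\noindent
\emph{Suppose that $\tau$ tiles the infinite triangle.}
Identify the nodes of level $n-1$ with the numbers $x = j/2^n$ in
$(0,1)$, for odd $j$.
Put $\ell(x) = x - 2^{-n}$ and $r(x) = x + 2^{-n}$ whenever these lie in
$(0,1)$.
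Let $x$ be left iff $j \equiv 1 \pmod 4$.
Let $H(x,z,y)$ mean that $y$ is the next node after $x$ on its level and
that $z$ is their midpoint.
With the tiling, this is a model $M$ of $T_\tau$.

Let $\sigma$ be any tile set, with tiles $0,\ldots,m-1$.
Write $x^{(j)}$ for the element reached from $x$ by going to the right
child and then $j$ times to the left child.
Let the sentence $A_\sigma$ say that:
\begin{itemize}
\item
each element has exactly one left child and exactly one right child, and
the former is related to the latter by $\to$;
\item
if $x \to y$, then the right child of $x$ is related by $\to$ to the left
child of $y$;
\item
for each $x$, the element $x^{(j)}$ is marked for exactly one $j < m$,
and the $\sigma$-tiles so assigned match along $\to$ and between parents
and children.
\end{itemize}
Any marked model of $A_\sigma$ yields a $\sigma$-tiling of the infinite
triangle.
Conversely, the map $(x,j) \mapsto x^{(j)}$ is injective in $M$, so any
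such tiling can be recorded by marks in $M$.
Hence $\cneg A_\sigma$ follows from $T_\tau$ in \LPQ\ iff $\sigma$ does
not tile the infinite triangle.
So $T_\tau$ is undecidable in \LPQ.

\smallskip\noindent
\emph{Suppose that $\tau$ does not tile the triangle of depth $d$.}
Put $n = 2^{d+2}$ and consider a finite model of $T_\tau$.
In a walk $x_1 \to \cdots \to x_k$, a left element and the element after
it have a common parent.
By (4), the parents of these pairs form a walk with at least $(k-2)/2$
elements.
If $k \geq n$, then repeating this $d$ times leaves a non-empty walk.
The descendants of one of its elements in the earlier walks would tile
the triangle of depth $d$.
So the components of $\to$, called \emph{runs}, are paths with fewer than
$n$ elements.

The \emph{borders} of a run $\rho = x_1,\ldots,x_k$ are
$b_0,\ldots,b_k$, where $b_{i-1} = \ell(x_i)$ and $b_i = r(x_i)$.
Only $b_0$ and $b_k$ can be undefined.
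The \emph{bag} of $\rho$ consists of its elements and its borders.
It has at most $2n$ members.
Each fact lies within the bag of the run of its first argument.
Of $\ell(x)$ and $r(x)$, the one that is not the parent is called the
\emph{outer border} of $x$.

A successor $\rho^+$ of $\rho$ is defined in such a way that
\begin{equation}
\label{eq-border}
\text{each border of $\rho$ is an element or a border of $\rho^+$.}
\tag{$*$}
\end{equation}
Suppose first that some element of $\rho$ has a parent.
All interior elements of $\rho$ have parents, and by (3) and (4) all
parents lie in one run.
This run is $\rho^+$.
An element of $\rho$ without a parent shares its outer border with its
neighbour in $\rho$, which has a parent.
By (2), the outer border of an element with a parent is a border of
$\rho^+$.
So (\ref{eq-border}) holds.
If no element of $\rho$ has a parent, then $\rho$ has at most two
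elements and at most one border.
In this case $\rho^+$ is the run containing that border, and it is
undefined if there is none.

Let $\mathcal{C}$ be a component of the graph of the partial function
$\rho \mapsto \rho^+$.
It has at most one cycle.
By (\ref{eq-border}), a member $z$ of the bag of $\rho$ remains in the
bags of $\rho^+,\rho^{++},\ldots$ until the run containing $z$ is
reached.
If this never happens, then $z$ is a border of every run on the cycle of
$\mathcal{C}$ and an element of none.
Call such a $z$ \emph{persistent}.

There is at most one persistent element for $\mathcal{C}$.
For suppose that two different ones occur as borders $b_i$ and $b_j$ of a
run $\rho$ on the cycle, with $j-i > 0$ minimal.
Neither is an element of $\rho^+$, so neither is the parent of an element
of $\rho$.
Hence $x_{i+1}$ is left and $x_j$ is right.
The parents of $x_{i+1},\ldots,x_j$ are then $(j-i)/2$ consecutive
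elements of $\rho^+$.
By (2), they lie between the borders $b_i$ and $b_j$.
This contradicts minimality.

Let $G_{\mathcal{C}}$ be the graph on the union of the bags of
$\mathcal{C}$ in which each of these bags is a clique.
If $\mathcal{C}$ has a cycle, delete one of its edges
$\rho_0 \mapsto \rho_0^+$ and add the bag of $\rho_0$ to all bags.
This gives a tree decomposition of $G_{\mathcal{C}}$, because for an
element outside the bag of $\rho_0$, the paths to its own run described
above avoid $\rho_0$.
If there is no cycle, the bags form a tree decomposition as they are.
So $G_{\mathcal{C}}$ has treewidth less than $4n$.

The Gaifman graph is included in the union of the graphs
$G_{\mathcal{C}}$.
At most one vertex of $G_{\mathcal{C}}$, the persistent element, belongs
to a run outside $\mathcal{C}$.
In that case, let $\mathcal{C}$ point to the component of that run.
Each connected part of this pointer graph again has at most one cycle.
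For each such cycle, delete the persistent element that gives rise to one
of its pointers.
What remains of the graphs $G_{\mathcal{C}}$ is glued together along a
forest, at single vertices, and so has treewidth less than $4n$.
At most one vertex has been deleted from each connected component.
Hence the model has treewidth at most $4n$.
\qed
\end{proof}

\section{Concluding Remarks}
\label{sect-concl}

The finitely axiomatized classical $\exists^*\forall^*$ theories over
binary signatures that are decidable in \LPQ\ have been determined.
Seen through the embedding of~\cite{Mid20}, tolerating contradictions
amounts to allowing arbitrary marks on facts and elements.
For these theories, the marks do not affect decidability if the theory is
sparse, and they destroy it if the theory is not.

Proposition~\ref{prop-bounded} holds in all arities, but its converse has
been proved only for binary signatures.
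Theorem~\ref{thm-ternary} excludes a computable criterion for ternary
signatures.
It does not exclude that decidability in \LPQ\ and bounded treewidth
coincide there too, and they do coincide for all theories $T_\tau$ in its
proof.
Whether they always do is not settled here.
Neither is the corresponding question for finite sets of axioms with
arbitrary quantifier prefixes, where substructures of models need not be
models.

\begin{thebibliography}{99}

\bibitem{BC04}
Batens, D., De Clercq, K.:
A rich paraconsistent extension of full positive logic.
Logique et Analyse 185--188 (2004)

\bibitem{BGG97}
B\"orger, E., Gr\"adel, E., Gurevich, Y.:
The Classical Decision Problem.
Springer, Berlin (1997)

\bibitem{CDNRV12}
Chepoi, V., Dragan, F.F., Newman, I., Rabinovich, Y., Vax\`es, Y.:
Constant approximation algorithms for embedding graph metrics into trees
and outerplanar graphs.
Discrete and Computational Geometry 47, 187--214 (2012)

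\bibitem{Cou89}
Courcelle, B.:
The monadic second-order logic of graphs II: Infinite graphs of bounded
width.
Mathematical Systems Theory 21, 187--221 (1989)

\bibitem{Cou90}
Courcelle, B.:
The monadic second-order logic of graphs I: Recognizable sets of finite
graphs.
Information and Computation 85, 12--75 (1990)

\bibitem{DOt85}
D'Ottaviano, I.M.L.:
The completeness and compactness of a three-valued first-order logic.
Revista Colombiana de Matem\'aticas 19, 77--94 (1985)

\bibitem{Dvo18}
Dvo\v{r}\'ak, Z.:
Induced subdivisions and bounded expansion.
European Journal of Combinatorics 69, 143--148 (2018)

\bibitem{Jan53}
Janiczak, A.:
Undecidability of some simple formalized theories.
Fundamenta Mathematicae 40, 131--139 (1953)

\bibitem{Kar07}
Kari, J.:
The tiling problem revisited.
In: Machines, Computations, and Universality (MCU 2007).
LNCS, vol.~4664, pp.~72--79. Springer (2007)

\bibitem{KST54}
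K\H{o}v\'ari, T., S\'os, V.T., Tur\'an, P.:
On a problem of K.~Zarankiewicz.
Colloquium Mathematicum 3, 50--57 (1954)

\bibitem{LL66}
L\"auchli, H., Leonard, J.:
On the elementary theory of linear order.
Fundamenta Mathematicae 59, 109--116 (1966)

\bibitem{LR22}
Lozin, V., Razgon, I.:
Tree-width dichotomy.
European Journal of Combinatorics 103, 103517 (2022)

\bibitem{Mar08}
Margenstern, M.:
The domino problem of the hyperbolic plane is undecidable.
Theoretical Computer Science 407, 29--84 (2008)

\bibitem{Mid20}
Middelburg, C.A.:
A classical-logic view on a paraconsistent logic.
arXiv:2008.07292 (2020)

\bibitem{Pri79}
Priest, G.:
The logic of paradox.
Journal of Philosophical Logic 8, 219--241 (1979)

\bibitem{See91}
Seese, D.:
The structure of the models of decidable monadic theories of graphs.
Annals of Pure and Applied Logic 53, 169--195 (1991)

\bibitem{ST93}
Seymour, P.D., Thomas, R.:
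Graph searching and a min-max theorem for tree-width.
Journal of Combinatorial Theory, Series B 58, 22--33 (1993)

\bibitem{Tho89}
Thomassen, C.:
Configurations in graphs of large minimum degree, connectivity, or
chromatic number.
Annals of the New York Academy of Sciences 555, 402--412 (1989)

\bibitem{Wei19}
Wei{\ss}auer, D.:
In absence of long chordless cycles, large tree-width becomes a local
phenomenon.
Journal of Combinatorial Theory, Series B 139, 342--352 (2019)

\end{thebibliography}

\end{document}
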